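\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\APF}{\mathrm{APF}}
\newcommand{\IAPF}{\mathrm{IAPF}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\bX}{\mathbf X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A central limit theorem for geometric functionals of all stationary determinantal point processes, with a view to the accumulated persistence function and the minimal spanning tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

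\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes are standard models for regular point patterns, and topological summaries are used to tell them from other models. The fluctuations of these summaries are hard to analyse: they depend on connections over arbitrarily long distances, and the most repulsive models have slowly decaying correlations. We prove a central limit theorem for every stationary determinantal point process with a continuous Hermitian kernel, and for every translation invariant functional whose change under deletion of a point converges and is uniformly square integrable. No rate is required, either for the kernel or for the functional. The theorem covers persistent Betti numbers at all radii, the accumulated persistence function for connected components, its integrated version and the total persistence in all dimensions, and the length of the minimal spanning tree. A second theorem gives positive limiting variances, even for the Ginibre process and the most repulsive Bessel-type process, where the number of points has limiting variance zero. Confidence regions and a two-sample test without replications follow. The proofs are in the appendix.
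\end{abstract}

\section{Introduction}

The accumulated persistence function (APF) of \citet{BM} condenses the persistent homology of a point pattern into one curve for each topological dimension. The limit theorems in that paper concern many independent patterns. A spatial statistician more often has one pattern in a large window, and needs to know how the curve fluctuates when the points are dependent. For regular patterns the natural models are determinantal point processes (DPPs). Section~\ref{s:ex} explains the difficulty through two examples, Section~\ref{s:back} reviews what is known, and Section~\ref{s:ineq} introduces the inequality on which our solution rests.

\subsection{Examples of long-range dependence}\label{s:ex}

Let $d\ge2$. Around each point of a finite set $\omega\subset\R^d$, place a closed ball of radius $t$. As $t$ grows, the $k$-dimensional topological features of the union (components if $k=0$, loops if $k=1$) appear at times $b_i$ and disappear at times $d_i$. Homology is taken over a fixed field. With lifetimes $l_i=d_i-b_i$ and meanages $m_i=(b_i+d_i)/2$,
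\[
\APF_k(m)=\sum_i l_i\,1(m_i\le m),
\]
where the component that never dies is omitted. The value $\APF_k(\infty)$ is the total persistence, and $2\APF_0(\infty)$ is the length of the minimal spanning tree of $\omega$.

\subsubsection{A toy example}

Space many points evenly on a circle, at distance one from their neighbours, and let $t=0.6$. The discs form a ring, and deleting a point destroys the loop. If a point on the far side of the circle is already missing, the same deletion instead splits a component in two. So the effect of a deletion is bounded, but no fixed neighbourhood determines it. In a large random pattern such effects are hardest to control at radii near a percolation threshold. As $\APF_k(m)$ involves all radii up to $2m$, these radii cannot be avoided unless $m$ is small.

\subsubsection{The most repulsive determinantal point process}\label{s:bessel}

The model for regularity in Example~1 of \citet{BM} is the most repulsive Bessel-type DPP \citep{LMR,BL}. In the plane and with intensity $\rho$, its kernel is
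\[
K(x,y)=\sqrt{\rho/\pi}\;\frac{J_1(2\sqrt{\pi\rho}\,|x-y|)}{|x-y|},
\]
the Fourier transform of the indicator function of a disc of area $\rho$. This kernel decays like $|x-y|^{-3/2}$ and is not integrable. Moreover, the process is hyperuniform: the number of points in a large square $W$ has variance $o(|W|)$, where $|W|$ is the area. Thus even the order of magnitude of the fluctuations of the APF is unclear.

\subsection{Earlier work and objective}\label{s:back}

For the Poisson process, \citet{KL} and \citet{Al} proved a central limit theorem (CLT) for the minimal spanning tree. \citet{PY} showed that a CLT holds whenever the effect of one extra point converges as the window grows and has bounded moments; see also \citet{Tr}. No rate of convergence is needed. This is what gives the CLT at all radii for Betti numbers \citep{YSA} and persistent Betti numbers \citep{HST}. There are extensions to Gibbs processes under conditions on the conditional intensity \citep{HOS,Ta}. A DPP need not have a conditional intensity: in the Ginibre process, the points outside a disc determine the number of points inside \citep{GP}.

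For DPPs, \citet{So} treats linear statistics. \citet{PDL} treat functionals of finite range under a polynomial decay condition, which the Bessel kernel satisfies. \citet{BYY} allow a random range with a rapidly decaying tail, but need a rapidly decaying kernel. The general CLTs in these papers take a lower bound on the variance as a hypothesis. The closest topological result is due to \citet{BCHS}. It concerns planar processes with exponentially decaying correlations, and retains only features of bounded diameter. To our knowledge, no CLT was available for the minimal spanning tree, or for Betti numbers at all radii, of the Bessel-type or the Ginibre process.

Our objective is to show that \emph{the conditions which suffice for the Poisson process suffice for every stationary DPP} (Theorem~\ref{t:clt}), and to prove the variance lower bound instead of assuming it (Theorem~\ref{t:pos}).

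\subsection{A variance inequality}\label{s:ineq}

By a cube we mean a translate of $[0,s)^d$. Let $F$ be a measurable function on the finite subsets of a cube $W$, with values in a separable real Hilbert space. For $x\in\omega$, the \emph{cost} of deleting $x$ is
\[
D_xF(\omega)=F(\omega)-F(\omega\setminus\{x\}).
\]
For a point process $\bX$ we also write $F$ for $F(\bX\cap W)$, and we set
\[
\cD(F)=\E\sum_{x\in\bX\cap W}\|D_xF\|^2 .
\]

\begin{theorem}\label{t:poincare}
Let $\bX$ be a DPP as in Section~\ref{s:dpp}. If $\cD(F)<\infty$, then $F$ is square integrable and $\E\|F-\E F\|^2\le\cD(F)$.
\end{theorem}

For a Poisson process this is the Poincar\'e inequality. For a DPP on a finite set it can be deduced from the spectral gap of the bases exchange walk \citep{ALOV}, so we do not claim it as a new principle. Appendix~\ref{a:poincare} gives a short direct proof. It uses the operator that counts the fermions outside a given subspace, a familiar tool in many-body theory \citep[e.g.][]{PP}. The same operator will give the lower bound on the variance.

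\subsection{Outline}

Section~\ref{s:setting} describes the models and the summary statistics. Section~\ref{s:general} states the two general theorems. Sections~\ref{s:one} and~\ref{s:two} apply them to one and two point patterns, respectively. Appendices~\ref{a:poincare}--\ref{a:sub} contain the proofs.

\section{Models and summary statistics}\label{s:setting}

\subsection{Determinantal point processes}\label{s:dpp}

Let $K:\R^d\times\R^d\to\C$ be continuous and Hermitian, and suppose that the corresponding operator on $L^2(\R^d)$ satisfies $0\le K\le I$. The DPP $\bX$ with kernel $K$ has joint intensities $\det[K(x_i,x_j)]$. We assume that $\bX$ is stationary, with intensity $\rho=K(x,x)>0$. Then $|K(x,y)|^2$ depends only on $y-x$, and $K^2\le K$ gives
\begin{equation}\label{e:L2}
\int|K(0,y)|^2\dd y\le\rho .
\end{equation}
Denote by $\Pp^0$ the Palm distribution, under which $0\in\bX$. It satisfies the Campbell formula $\E\sum_{x\in\bX}f(x,\bX-x)=\rho\int\E^0f(x,\bX)\dd x$. We use three known facts.

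\begin{enumerate}
\item[(D1)] Let $e_1,e_2,\ldots$ be an orthonormal basis of eigenfunctions for $K$ restricted to a cube $W$, with eigenvalues $\lambda_j$, so that $\sum\lambda_j=\rho|W|$. Select each index $j$ independently with probability $\lambda_j$. If $p$ indices are selected, draw $p$ points with joint density $|\det[e_j(x_i)]|^2/p!$, where $j$ runs over the selected indices. The result is distributed as $\bX\cap W$ \citep{HKPV}.
\item[(D2)] Square integrable increasing functions of the restrictions of $\bX$ to two disjoint sets have non-positive covariance \citep{Gh,Ly14}.
\item[(D3)] Under $\Pp^0$, $\bX\setminus\{0\}$ is a DPP with kernel $K(x,y)-K(x,0)K(0,y)/\rho$ \citep{ShT}.
\end{enumerate}

The next notion is needed only for lower bounds on variances. We call $K$ \emph{standard} if it is the Ginibre kernel $\pi^{-1}\exp(x\bar y-|x|^2/2-|y|^2/2)$ on $\C=\R^2$, or if
\[
K(x,y)=\int e^{2\pi i\xi\cdot(x-y)}\varphi(\xi)\dd\xi
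\]
for an integrable spectral density $0\le\varphi\le1$ such that either $\sup\varphi<1$ or $\varphi(\xi)\le c_1e^{-c_2|\xi|}$ with constants $c_1,c_2>0$. The condition $\sup\varphi<1$ holds for all the stationary models in \citet{LMR} when the intensity is below its maximal value. Exponential decay holds for the Gaussian and Bessel-type models, including their most repulsive members.

\subsection{Topological summary statistics}

For $0\le s\le t$, the persistent Betti number $\beta_k^{s,t}$ counts the $k$-dimensional features with $b_i\le s$ and $d_i>t$, including the component that never dies. As a function of $(s,t)$ it is the rank function used by \citet{RT}, and it determines the persistence diagram. We have
\begin{align}
\APF_0(m)&=\int_0^{2m}\beta_0^{t,t}\dd t-2m\,\beta_0^{2m,2m},\label{e:apf0}\\
\IAPF_k(m)&:=\int_0^m\APF_k(s)\dd s=\int_0^m s\left(\beta_k^{m-s,m-s}-\beta_k^{m-s,m+s}\right)\dd s.\label{e:iapf}
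\end{align}
Both identities are checked one feature at a time. The left side of \eqref{e:iapf} receives $l_i(m-m_i)_+$. The right side receives the integral of $s$ over $|m-d_i|\le s\le m-b_i$, which is the same number. Increments of the integrated APF give the averages of $\APF_k$ over arbitrarily short intervals.

\section{A general functional}\label{s:general}

\subsection{Asymptotic normality}

Let $H$ be a measurable and translation invariant function on the finite subsets of $\R^d$, with values in a separable real Hilbert space. For real $n>0$, put $W_n=[0,n)^d$ and $H_n=H(\bX\cap W_n)$. Under $\Pp^0$, and for a cube $W\ni0$, let $\Delta(W)=D_0H(\bX\cap W)$. Consider the following conditions.

\begin{enumerate}
\item[(H1)] $\Delta(W)$ converges in $\Pp^0$-probability to a limit $\Delta$ as $\dist(0,W^c)\to\infty$.
\item[(H2)] The variables $\|\Delta(W)\|^2$, $W\ni0$, are uniformly integrable under $\Pp^0$.
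\end{enumerate}

These are the weak stabilization and moment conditions of the Poisson theory, written in Palm form. Appendix~\ref{a:clt} proves our main result.

\begin{theorem}\label{t:clt}
Let $\bX$ be any stationary DPP as in Section~\ref{s:dpp}, and let $H$ satisfy (H1)--(H2). As $n\to\infty$,
\[
|W_n|^{-1/2}(H_n-\E H_n)
\]
converges in distribution to a centred Gaussian element $Z$ with $\E\|Z\|^2\le\rho\,\E^0\|\Delta\|^2$. For each vector $a$, $\Var\langle a,H_n\rangle/|W_n|\to\Var\langle a,Z\rangle$.
\end{theorem}

\subsection{Positivity of the limiting variance}

Let $H$ be real valued, and let $\sigma^2=\lim\Var(H_n)/|W_n|$. A non-zero cost does not imply $\sigma^2>0$: the number of points has cost one, and yet $\sigma^2=0$ in Section~\ref{s:bessel}. We exclude this behaviour by a condition on a single local pattern.

\begin{enumerate}
\item[(H3)] There are a cube $Q$, a measurable set $\mathcal A$ of configurations with $\Pp(\bX\cap Q\in\mathcal A)>0$, and numbers $\gamma\in\R$ and $r_0>0$ with the following property. For each finite $\omega$ with $\omega\cap Q\in\mathcal A$, there are a point $a\in Q$ and a ball $B\subset Q\setminus\omega$ of radius $r_0$ such that
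\[
H(\omega\cup\{y\})-H(\omega)=\gamma|y-a|\quad\text{for all }y\in B.
\]
\end{enumerate}

The case $\gamma=0$ is meant for functionals that ignore sufficiently isolated points. The case $\gamma\ne0$ describes a new leaf of a spanning tree.

\begin{theorem}\label{t:pos}
Let $H$ be real valued and satisfy (H1)--(H2), with $\Pp^0(\Delta\ne0)>0$. If the operator norm of $K$ is less than one, or if $K$ is standard and (H3) holds, then $\sigma^2>0$.
\end{theorem}

The proof in Appendix~\ref{a:pos} rests on unique continuation. Zero variance would force the product of the cost and a certain analytic function to be analytic, and (H3) then forces the product to vanish.

\section{A single point pattern}\label{s:one}

\subsection{Limit theorems for persistent homology}

The two theorems of this section are proved in Appendix~\ref{a:ph}.

\begin{theorem}\label{t:ph}
Let $\bX$ be any stationary DPP as in Section~\ref{s:dpp}. For $T<\infty$, let $\nu$ be a finite measure on $\{(s,t):0\le s\le t\le T\}$ and $\mu$ a finite measure on $[0,T]$. Then (H1)--(H2) hold for
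\begin{enumerate}
\item[(a)] the rank functions $\beta_0,\ldots,\beta_{d-1}$, as elements of $L^2(\nu)$;
\item[(b)] $\APF_0$ and $\IAPF_1,\ldots,\IAPF_{d-1}$, as elements of $L^2(\mu)$;
\item[(c)] the total persistences $\APF_0(\infty),\ldots,\APF_{d-1}(\infty)$.
\end{enumerate}
Hence these statistics of $\bX\cap W_n$, centred and divided by $|W_n|^{1/2}$, have a joint Gaussian limit.
\end{theorem}

Lebesgue measure gives functional limit theorems, and atomic measures give convergence of the finite-dimensional distributions. No restriction is placed on $T$ or on the diameters of the features.

Fix a grid $0<s_1<\cdots<s_q$. Let $V_n\in\R^{dq}$ consist of the values of $\APF_0,\IAPF_1,\ldots,\IAPF_{d-1}$ on this grid, computed from $\bX\cap W_n$.

\begin{theorem}\label{t:phpos}
If $K$ is standard, the matrix $\Sigma=\lim\Cov(V_n)/|W_n|$ is positive definite, and the length of the minimal spanning tree has a positive limiting variance.
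\end{theorem}

\paragraph*{Example 1 (hyperuniform models).} For the most repulsive Bessel-type DPP and for the Ginibre process, $\APF_0(m)$ is asymptotically normal with variance of exact order $|W_n|$, for every $m\in(0,\infty]$. Thus repulsion lowers the order of the fluctuations of the number of points, but not that of the APF.

\noindent{\it Remark:} For $k\ge1$ we treat local averages of $\APF_k$, but not its value at a single finite $m$. One deletion may move many meanages across $m$, and we have not verified (H2) in that case. We also do not prove convergence in the uniform norm, or positivity of the variance in (c) for $k\ge1$.

\subsection{Confidence region for the mean}

Divide $W_n$ into $N$ congruent cubes $C_1,\ldots,C_N$, where both $N$ and the side length tend to infinity with $n$, at arbitrary rates. For $H$ with values in a Euclidean space, let $\overline H$ be the average of the $H(\bX\cap C_j)$, and put
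\[
\widehat\Sigma_n=\frac1{|W_n|}\sum_{j=1}^N\left(H(\bX\cap C_j)-\overline H\right)\left(H(\bX\cap C_j)-\overline H\right)^{\top}.
\]

\begin{theorem}\label{t:sub}
Under (H1)--(H2), $\widehat\Sigma_n$ converges in probability to $\lim\Cov(H_n)/|W_n|$.
\end{theorem}

The proof is in Appendix~\ref{a:sub}. Take $H_n=V_n$ and suppose that $K$ is standard but unknown. By Theorems~\ref{t:ph}--\ref{t:sub}, the set of $v$ for which
\[
|W_n|^{-1}(V_n-v)^\top\widehat\Sigma_n^{-1}(V_n-v)
\]
is at most the $(1-\alpha)$-quantile of $\chi^2_{dq}$ covers $\E V_n$ with probability tending to $1-\alpha$.

\section{Two point patterns}\label{s:two}

Let $\bX$ and $\bX'$ be independent DPPs with standard kernels, each observed once in $W_n$, and mark the statistics of $\bX'$ by a prime. Define
\[
S_n=|W_n|^{-1}(V_n-V_n')^\top(\widehat\Sigma_n+\widehat\Sigma_n')^{-1}(V_n-V_n').
\]
By the same three theorems, $S_n$ converges in distribution to $\chi^2_{dq}$ if the processes have the same distribution. It tends to infinity in probability if $|W_n|^{-1/2}\|\E V_n-\E V_n'\|\to\infty$. This gives a counterpart of the two-sample test of \citet{BM} in which a large window takes the place of replications.

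\appendix
\section*{Appendix}

Throughout, $N(A)$ is the number of points of $\bX$ in $A$, and $B(x,r)$ is the closed ball with centre $x$ and radius $r$. By Hadamard's inequality, the joint intensity of order $j$ is at most $\rho^j$. In particular, $\E^0N(B(0,r))^j\le c_j(1+r)^{dj}$ for constants $c_j$.

\section{Proof of Theorem~\ref{t:poincare}}\label{a:poincare}

Fix $W$ and use the notation of (D1). Let $\bX^{(p)}$ be the DPP on $W$ with kernel $K_p(x,y)=\sum_{j\le p}\lambda_je_j(x)\overline{e_j(y)}$. For large $p$, it is $\bX\cap W$ conditioned on the event that no index above $p$ is selected. These events increase to an event of probability one. Therefore
\begin{equation}\label{e:limit}
\E f(\bX^{(p)})\to\E f(\bX\cap W)\quad\text{if $f(\bX\cap W)$ is non-negative or integrable.}
\end{equation}

As in \citet{Ly03}, we enlarge $K_p$ to a projection. Let $S$ be the disjoint union of $W$, with Lebesgue measure, and $\{1,\ldots,p\}$, with counting measure. Let $v_j$ equal $\sqrt{\lambda_j}e_j$ on $W$, $\sqrt{1-\lambda_j}$ at the extra point $j$, and zero at the other extra points. Then $v_1,\ldots,v_p$ are orthonormal in $L^2(S)$. Let $P$ be the projection onto their span, and put
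\[
\Psi(x_1,\ldots,x_p)=(p!)^{-1/2}\det[v_j(x_i)].
\]
Points with joint density $|\Psi|^2$ form the DPP with kernel $P$. As this kernel equals $K_p$ on $W\times W$, the points falling in $W$ are distributed as $\bX^{(p)}$.

Let $q_i$ be the operator $I-P$ acting on the $i$th variable in $L^2(S^p)$. The $q_i$ are commuting orthogonal projections, so
\[
\cN=q_1+\cdots+q_p
\]
has its spectrum in $\{0,1,\ldots,p\}$. We view a real function $F$ as the symmetric function $F(\{x_1,\ldots,x_p\}\cap W)$ on $S^p$, and define
\[
\cE(F)=\langle F\Psi,\cN F\Psi\rangle,\qquad \cD_2(F)=\E\sum_{x\ne y}(D_xD_yF)^2 ,
\]
where the sum is over ordered pairs of points of the process in $W$.

\begin{lemma}\label{l:N}
Let all expectations refer to $\bX^{(p)}$. Suppose that $F$ is real with $\E F^2+\cD(F)<\infty$, that $G$ is real and bounded, and that $J\ge1$ is an integer. Then
\begin{gather}
\Var(F)\le\cE(F)\le\cD(F),\label{e:up}\\
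\cE(F)\le J\,\Var(F)+2\cD(F-G)+2\cD_2(G)/J.\label{e:rev}
\end{gather}
\end{lemma}

\begin{proof}
The null space of $\cN$ is the $p$-fold tensor power of the range of $P$. Since this range has dimension $p$, the only antisymmetric functions in the null space are the multiples of $\Psi$. Now $F\Psi$ is antisymmetric and $\cN$ commutes with permutations of the variables. So the projection of $F\Psi$ onto the null space is $(\E F)\Psi$, and
\[
\Var(F)=\|1(\cN\ge1)F\Psi\|^2\le\cE(F).
\]

Let $F_i$ be $F$ evaluated without $x_i$. As a function of $x_i$, $\Psi$ lies in the range of $P$, and $F_i$ is constant. Hence $q_i(F_i\Psi)=0$, and
\begin{equation}\label{e:form}
\cE(F)=\sum_i\|q_i\{(F-F_i)\Psi\}\|^2\le\sum_i\|(F-F_i)\Psi\|^2=\cD(F).
\end{equation}
Here we used that $F-F_i$ is $D_{x_i}F$ if $x_i\in W$, and zero otherwise. This proves \eqref{e:up}.

Likewise $\cN(\cN-1)=\sum_{i\ne j}q_iq_j$, and $q_iq_j$ annihilates $G_i\Psi$, $G_j\Psi$ and $G_{ij}\Psi$, where $G_{ij}$ omits both $x_i$ and $x_j$. Thus $\langle G\Psi,\cN(\cN-1)G\Psi\rangle\le\cD_2(G)$. The part of $\cE(F)$ coming from $\cN\le J$ is at most $J\,\Var(F)$. The remaining part is at most
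\[
2\cE(F-G)+2\langle G\Psi,\cN1(\cN>J)G\Psi\rangle .
\]
Since $\cN1(\cN>J)\le\cN(\cN-1)/J$, we obtain \eqref{e:rev}.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:poincare}.} For bounded real $F$, let $p\to\infty$ in \eqref{e:up}, using \eqref{e:limit}. Truncating a real $F$ to $[-b,b]$ does not increase $\cD(F)$. By Fatou's lemma, $\E(F-F')^2\le2\cD(F)$ for any real $F$, where $F'$ is an independent copy. Summing over an orthonormal basis gives $\E\|F-F'\|^2\le2\cD(F)$ in general, which implies both assertions. \qed

\section{Proof of Theorem~\ref{t:clt}}\label{a:clt}

We first replace $H_n$ by a sum over small cubes, as \citet{Tr} does for the Poisson process. We then use the blocking argument of \citet{Ne}. By (H1)--(H2), $\Delta(W)\to\Delta$ in mean square. Therefore the Campbell formula gives
\begin{equation}\label{e:Dlim}
\frac{\cD(H_n)}{|W_n|}=\frac{\rho}{|W_n|}\int_{W_n}\E^0\|\Delta(W_n-x)\|^2\dd x\to\rho\,\E^0\|\Delta\|^2 .
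\end{equation}

\begin{lemma}\label{l:block}
Let $H$ be real and $\epsilon>0$. There are $L>0$ and a bounded translation invariant function $h$ with the following property. If $G_n=\sum_Ch(\bX\cap C)$, where $C$ runs over the cubes of the grid $L\mathbb Z^d$ contained in $W_n$, then
\[
\limsup_{n\to\infty}\cD(H_n-G_n)/|W_n|\le\epsilon .
\]
\end{lemma}

\begin{proof}
First take $h=H$. By (H2), the points outside the cubes contribute $o(|W_n|)$ to $\cD(H_n-G_n)$. A cube $C$ contributes
\[
\rho\int_C\E^0\{\Delta(W_n-x)-\Delta(C-x)\}^2\dd x .
\]
The integrand is bounded. When $\dist(x,C^c)\ge\sqrt L$, it tends to zero as $L\to\infty$, uniformly in $x$, $C$ and $n$. So we can fix $L$ such that each contribution is at most $\epsilon|C|/4$.

Now let $h$ be the truncation of $H$ to $[-b,b]$. Then $|D_x(H-h)|\le|D_xH|$, and $D_x(H-h)\to0$ as $b\to\infty$. By dominated convergence, $\E\sum_{x\in\bX\cap C}\{D_x(H-h)(\bX\cap C)\}^2\le\epsilon|C|/4$ for large $b$. The triangle inequality for $\cD^{1/2}$ completes the proof.
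\end{proof}

The next inequality is known \citep[see][]{PDL}, and we include its proof.

\begin{lemma}\label{l:cov}
Let $A_1,A_2$ be disjoint bounded Borel sets. For $i=1,2$, let $f_i$ be a real function of $\bX\cap A_i$ whose costs are bounded in absolute value by $a_i$. Then
\[
|\Cov(f_1,f_2)|\le a_1a_2\int_{A_1}\int_{A_2}|K(x,y)|^2\dd y\dd x .
\]
For complex functions the same holds with an extra factor 4.
\end{lemma}

\begin{proof}
The functions $a_iN(A_i)\pm f_i$ are increasing. Apply (D2) with both signs positive and with both signs negative, and add. This gives $\Cov(f_1,f_2)\le-a_1a_2\Cov(N(A_1),N(A_2))$, and the right side equals the stated bound. Then replace $f_2$ by $-f_2$. In the complex case, separate real and imaginary parts.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:clt}.} Suppose first that $H$ is real. Given $\epsilon>0$, take $L$ and $h$ from Lemma~\ref{l:block}, with $|h|\le b$. For a cube $A$ of side $ML$, where $M$ is an integer, put
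\[
\kappa_M=\frac1{|A|}\int_A\int_{A^c}|K(x,y)|^2\dd y\dd x=\int|K(0,y)|^2\,\frac{|A\setminus(A-y)|}{|A|}\dd y .
\]
By \eqref{e:L2} and dominated convergence, $\kappa_M\to0$. Fix $M$ with $16b^2\kappa_M\le\epsilon$.

Let $A_1,A_2,\ldots$ be the cubes of the grid $ML\mathbb Z^d$ contained in $W_n$. Let $U_j$ be the centred sum of $h(\bX\cap C)$ over the small cubes $C\subset A_j$, and let $U=\sum_jU_j$. The $U_j$ are identically distributed, and their costs are at most $2b$. The small cubes not covered by the $A_j$ have total volume $o(|W_n|)$. Hence Theorem~\ref{t:poincare} gives
\begin{equation}\label{e:approx}
\limsup_{n\to\infty}\Var(H_n-U)/|W_n|\le\epsilon .
\end{equation}

Let $\tau=\theta|W_n|^{-1/2}$ with $\theta\in\R$. Apply Lemma~\ref{l:cov} to $\exp(i\tau U_j)$ and $\exp(i\tau\sum_{l<j}U_l)$, and sum over $j$. Apply it also to $U_j$ and $U-U_j$. We get
\[
\Big|\E e^{i\tau U}-\prod_j\E e^{i\tau U_j}\Big|\le\theta^2\epsilon,\qquad
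\Big|\Var(U)-\sum_j\Var(U_j)\Big|\le\epsilon|W_n| .
\]
By the classical CLT, the product tends to $\exp(-\theta^2s^2/2)$, where $s^2=\Var(U_1)/|A_1|$. Write $\sigma_n^2=\Var(H_n)/|W_n|$. Together with \eqref{e:approx}, this yields $\limsup|\sigma_n-s|\le2\sqrt\epsilon$ and
\[
\limsup_{n\to\infty}\left|\E e^{i\tau(H_n-\E H_n)}-e^{-\theta^2s^2/2}\right|\le|\theta|\sqrt\epsilon+\theta^2\epsilon .
\]
As $\epsilon$ is arbitrary, $\sigma_n$ has a limit $\sigma$, with $|\sigma-s|\le2\sqrt\epsilon$. Letting $\epsilon\to0$ proves the CLT with variance $\sigma^2$.

For general $H$, the real case applies to each $\langle a,H\rangle$. So all finite-dimensional projections have Gaussian limits, and their covariances converge. Let $\Pi_J$ be the projection onto the orthogonal complement of the first $J$ vectors of an orthonormal basis. Theorem~\ref{t:poincare} and \eqref{e:Dlim}, applied to $\Pi_JH$, give
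\[
\limsup_{n\to\infty}\E\|\Pi_J(H_n-\E H_n)\|^2/|W_n|\le\rho\,\E^0\|\Pi_J\Delta\|^2 .
\]
For $J=0$ this bounds the trace of the limiting covariance, so the Gaussian element $Z$ exists and satisfies the stated bound. The right side tends to zero as $J\to\infty$, which gives convergence in the Hilbert space. \qed

\section{Proof of Theorem~\ref{t:pos}}\label{a:pos}

Inequality \eqref{e:rev} reduces the problem to a lower bound for $\cE$. The use of second differences to reverse a Poincar\'e inequality follows \citet{ST}, who treat Poisson processes. There the analogue of $\cE$ equals $\cD$. For a DPP it can be much smaller, and we need two lemmas to compare them. Let $C_0=[0,R]^d$ with $R\ge1$.

\begin{lemma}\label{l:hol}
Suppose that $K$ is the Ginibre kernel or has an exponentially decaying spectral density. There are a bounded connected open set $\Omega\subset\C^d$ containing $C_0$, a constant $A$, and functions $\theta_c$ of modulus one on $C_0$, $c\in R\mathbb Z^d$, with the following property. If $v=K^{1/2}f$ with $f\in L^2(\R^d)$, then $y\mapsto\theta_c(y)v(c+y)$ extends to a holomorphic function $v^c$ on $\Omega$, and
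\[
\sum_c\sup_\Omega|v^c|^2\le A\|f\|^2 .
\]
\end{lemma}

\begin{proof}
In the spectral case $\hat v=\sqrt\varphi\hat f$. So $v$ extends holomorphically to $|\mathrm{Im}\,\zeta|<c_2/(4\pi)$, and there Plancherel's theorem gives $\int|v(x+iy)|^2\dd x\le c_1\|f\|^2$. Take $\theta_c=1$, and let $\Omega$ be a convex neighbourhood of $C_0$ with compact closure in this tube. By the mean value inequality, $\sup_\Omega|v^c|^2$ is at most a constant times the integral of $|v|^2$ over a slightly larger neighbourhood of $c+C_0$. These neighbourhoods have bounded overlap.

In the Ginibre case $K=K^{1/2}$ projects onto the square integrable functions $v(y)=\Phi(y)e^{-|y|^2/2}$ with $\Phi$ entire. Put $\theta_c(y)=\exp\{-i\,\mathrm{Im}(\bar cy)\}$. Then
\[
\theta_c(y)v(c+y)=\Phi_c(y)e^{-|y|^2/2},\qquad\Phi_c(y)=\Phi(c+y)e^{-\bar cy-|c|^2/2}.
\]
The extension to $\C^2$ is $\Phi_c(\zeta_1+i\zeta_2)\exp\{-(\zeta_1^2+\zeta_2^2)/2\}$. Let $\Omega$ be a ball containing $C_0$. The mean value inequality for $\Phi_c$ bounds $\sup_\Omega|v^c|^2$ by a constant times the integral of $|v|^2$ over a disc of fixed radius around $c$. These discs also have bounded overlap.
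\end{proof}

\begin{lemma}\label{l:uc}
Given $\gamma\in\R$ and $r_0,\eta>0$, there is $M<\infty$ such that
\[
\int_{C_0}|g|^2\le M\int_B\big|g(y)-\gamma|y-a|\psi(y)\big|^2\dd y+\eta\int_\Omega(|g|^2+|\psi|^2)
\]
for all holomorphic $g,\psi\in L^2(\Omega)$, all $a\in C_0$, and all balls $B\subset C_0$ of radius $r_0$.
\end{lemma}

\begin{proof}
Otherwise, take a counterexample for each $M=1,2,\ldots$, scaled so that the integral over $\Omega$ is one. By Montel's theorem, along a subsequence the functions converge locally uniformly, and the points and balls converge too. The limits satisfy $\int_{C_0}|g|^2\ge\eta$ and $g(y)=\gamma|y-a|\psi(y)$ on $B$. By the identity theorem,
\[
g(\zeta)^2=\gamma^2\psi(\zeta)^2\sum_{j=1}^d(\zeta_j-a_j)^2\quad\text{on }\Omega .
\]
As $g\not\equiv0$, we have $\gamma\ne0$ and $\psi\not\equiv0$. Compare the homogeneous terms of lowest degree at $a$. By unique factorization, $\sum_j\zeta_j^2$ is the square of a linear form. This is false for $d\ge2$.
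\end{proof}

\paragraph*{Proof of Theorem~\ref{t:pos}.} Let $\delta=\rho\,\E^0\Delta^2>0$.

\emph{Step 1: a formula for $\cE$.} Use the construction of Appendix~\ref{a:poincare} with $W=W_n$, $F=H_n$ and $p$ large. In Steps 1 and 2, expectations refer to $\bX^{(p)}$. For $z=(x_2,\ldots,x_p)$, let $\omega_z=\{x_2,\ldots,x_p\}\cap W$. For $y\in W$, define
\[
\psi_z(y)=\sqrt p\,\Psi(y,z),\qquad u_z(y)=\{H(\omega_z\cup\{y\})-H(\omega_z)\}\psi_z(y).
\]
Extend $u_z$ by zero outside $W$. Then $\int\|u_z\|^2\dd z=\cD(H_n)$. By the equality in \eqref{e:form} and symmetry,
\begin{equation}\label{e:low}
\cE(H_n)=\int\langle u_z,(I-K_p)u_z\rangle\dd z\ge\int\langle u_z,(I-K)u_z\rangle\dd z\ge\int\|u_z-Ku_z\|^2\dd z .
\end{equation}
If $\|K\|<1$, the first inequality gives
\begin{equation}\label{e:easy}
\cD(H_n)\le(1-\|K\|)^{-1}\cE(H_n),
\end{equation}
and we go directly to Step 4. In the remaining cases (H3) holds and Lemma~\ref{l:hol} applies.

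\emph{Step 2: unique continuation.} Let $R$ be an integer multiple of the side length of $Q$. Each cube $C=c+[0,R)^d$, $c\in R\mathbb Z^d$, is tiled by translates of $Q$. Call $C$ \emph{good} for a configuration if $C\subset W$ and at least two of these tiles show a translated pattern from $\mathcal A$. After the deletion of any one point, at least one such tile remains. Let $\cD^*$ be the part of $\cD(H_n)$ contributed by the points in good cubes. Then
\[
\cD^*\le\int\sum_{C\in\mathcal C_z}\int_C|u_z(y)|^2\dd y\dd z,
\]
where $\mathcal C_z$ is the set of cubes $C\subset W$ in which $\omega_z$ has at least one such tile.

For $\lambda_j>0$, extend $e_j$ by zero and put $f_j=K^{1/2}e_j/\sqrt{\lambda_j}$. The $f_j$ are orthonormal, and $K^{1/2}f_j=v_j$ on $W$. Expanding the determinant gives $\psi_z=\sum_ja_j(z)v_j$ on $W$, where the $a_j$ are orthonormal in $L^2(S^{p-1})$. So for $C\subset W$, Lemma~\ref{l:hol} provides the extension $\psi_z^c$. For $\zeta\in\Omega$, the linear functional $f\mapsto(K^{1/2}f)^c(\zeta)$ has norm at most $\sqrt A$. By Bessel's inequality,
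\begin{equation}\label{e:psi}
\int|\psi_z^c(\zeta)|^2\dd z=\sum_{j\le p:\,\lambda_j>0}|(K^{1/2}f_j)^c(\zeta)|^2\le A .
\end{equation}
The same lemma applies to $g_z=Ku_z$ and gives
\begin{equation}\label{e:g}
\sum_c\sup_\Omega|g_z^c|^2\le A\|u_z\|^2 .
\end{equation}

Let $C\in\mathcal C_z$. By (H3), $u_z(y)=\gamma|y-a|\psi_z(y)$ on a ball of radius $r_0$ in $C$, for some $a\in C$. We apply Lemma~\ref{l:uc} to $g_z^c$ and $\psi_z^c$, which carry the same factor $\theta_c$ of modulus one. With $|u_z|^2\le2|u_z-g_z|^2+2|g_z|^2$, this gives
\[
\int_C|u_z|^2\le(2+2M)\int_C|u_z-g_z|^2+2\eta\int_\Omega(|g_z^c|^2+|\psi_z^c|^2).
\]
Sum over $C\in\mathcal C_z$, integrate over $z$, and use \eqref{e:low}, \eqref{e:psi} and \eqref{e:g}. There are at most $|W_n|$ cubes. We conclude that for every $R$ and $\eta'>0$ there is $M'$, independent of $n$ and $p$, with
\begin{equation}\label{e:hard}
\cD^*\le M'\cE(H_n)+\eta'\{\cD(H_n)+|W_n|\}.
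\end{equation}

\emph{Step 3: most cubes are good.} Expectations now refer to $\bX$. The number of tiles of $C$ showing the pattern has mean proportional to $R^d$. Its costs are at most one, so its variance is at most $\rho R^d$ by Theorem~\ref{t:poincare}. Hence the probability $\pi_R$ that a cube $C\subset W$ is not good tends to zero as $R\to\infty$.

Separate the costs above and below a level $b$. Since $\E N(C)^2\le(\rho^2+\rho)|C|^2$, the Cauchy--Schwarz inequality gives
\[
\limsup_{n\to\infty}\frac{\cD(H_n)-\cD^*}{|W_n|}\le\rho\sup_{W\ni0}\E^0\{\Delta(W)^2\,1(|\Delta(W)|>b)\}+b^2\sqrt{(\rho^2+\rho)\pi_R}.
\]
Choose $b$ large, using (H2), and then $R$ large. By \eqref{e:Dlim}, we obtain $\liminf\cD^*/|W_n|\ge\delta/2$.

\emph{Step 4: conclusion.} Take $\eta'=\delta/\{8(\delta+1)\}$ in \eqref{e:hard}, which fixes $M'$. If $\|K\|<1$, then \eqref{e:easy} gives \eqref{e:hard} with $\cD^*=\cD(H_n)$.

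Take $G_n$ from Lemma~\ref{l:block} with $\epsilon=\delta/(16M')$. The second difference $D_xD_yG_n$ is at most $4\sup|h|$ in absolute value, and it vanishes unless $x$ and $y$ lie in the same cube of side $L$. So $\cD_2(G_n)\le c'|W_n|$ with $c'=16\rho^2L^d\sup|h|^2$. Fix an integer $J\ge\max(1,16M'c'/\delta)$.

Insert \eqref{e:rev} in \eqref{e:hard}. The resulting inequality no longer contains $\cE$, so we may let $p\to\infty$ by \eqref{e:limit}. Dividing by $|W_n|$ and letting $n\to\infty$, we get
\[
\delta/2\le M'J\sigma^2+3\delta/8 .
\]
Thus $\sigma^2>0$. \qed

\section{Proofs of Theorems~\ref{t:ph} and~\ref{t:phpos}}\label{a:ph}

The first lemma is deterministic. It is essentially contained in \citet{HST}.

\begin{lemma}\label{l:stab}
Let $\omega\ni0$ be locally finite and $s\le t$. For every cube $W\ni0$,
\[
|D_0\beta_k^{s,t}(\omega\cap W)|\le2\,\#\{\omega\cap B(0,2t)\}^{k+1}.
\]
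Moreover, $D_0\beta_k^{s,t}(\omega\cap W)$ has the same value for all $W$ with $\dist(0,W^c)$ sufficiently large.
\end{lemma}

\begin{proof}
By the nerve theorem we may use the \v Cech complex. Let $f_k^s$ be the number of $k$-simplices at time $s$, and let $\partial_k^s$ be the boundary matrix with these simplices as columns ($\partial_0^s=0$). Let $\pi$ delete the rows of the $k$-simplices present at time $s$. The boundaries at time $t$ that are cycles at time $s$ form the kernel of $\pi$ on the range of $\partial_{k+1}^t$. Hence
\[
\beta_k^{s,t}=(f_k^s-\rank\,\partial_k^s)-(\rank\,\partial_{k+1}^t-\rank\,\pi\partial_{k+1}^t).
\]
In each of the three matrices, the column of a simplex depends only on that simplex. Adding the point $0$ adds the columns of the simplices containing $0$, whose vertices all lie in $B(0,2t)$. Each of the four terms increases by at most the number of new columns. Each bracket therefore changes by at most this number, which gives the bound.

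Once $W\supset B(0,2t)$, the new columns do not depend on $W$. The increase in each rank is the dimension of their span modulo the span of the old columns. This non-negative integer can only decrease when old columns are added. Its minimum is attained by finitely many simplices of $\omega\setminus\{0\}$, and so by every $W$ containing their vertices.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:ph}.} By Lemma~\ref{l:stab} and \eqref{e:apf0}--\eqref{e:iapf}, the costs in (a) and (b) are functions bounded by a constant times $N(B(0,4T))^d$, a variable with all moments. They converge pointwise, and hence in $L^2(\nu)$ or $L^2(\mu)$ by dominated convergence. This proves (H1)--(H2) for (a) and (b).

For (c), any non-empty configuration satisfies
\[
\APF_k(\infty)=\int_0^\infty\{\beta_k^{t,t}-1(k=0)\}\dd t .
\]
Work under $\Pp^0$, and let $Y=(\bX\setminus\{0\})\cap W$. If $Y$ is empty, then $\Delta(W)=0$ and we set $R_W=0$. Otherwise put
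\[
R_W=\sup\{\dist(y,Y):\,y\in\overline W,\ |y|\le\dist(y,Y)\}.
\]
For $t\ge R_W$, the balls of radius $t$ around $Y$ and around $Y\cup\{0\}$ cover the same part of $\overline W$. Intersecting the balls with $\overline W$ does not change their nerve, because projection onto $\overline W$ does not increase distances to the centres. So the cost of $\beta_k^{t,t}$ vanishes for $t\ge R_W$, and
\begin{equation}\label{e:tot}
|\Delta(W)|\le2R_W\,N(B(0,2R_W))^{k+1}.
\end{equation}

Suppose that $R_W>r$, so that $r<\mathrm{diam}(W)$. Take $y$ in the definition of $R_W$ with $\dist(y,Y)>r$. If $|y|>r$, replace $y$ by $ry/|y|$. In either case $y\in\overline W$, $|y|\le r$, and the open ball of radius $r$ around $y$ misses $Y$. Shrinking $W$ towards $y$ shows that this ball contains an open subcube of $W$ of side $r/\sqrt d$. That subcube contains a cube $C$ of the grid $\{r/(3\sqrt d)\}\mathbb Z^d$, and $C\subset B(0,2r)$. The number of possible $C$ depends only on $d$.

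By (D3) and \eqref{e:L2}, $\bX\setminus\{0\}$ is a DPP with mean count at least $\rho|C|-1$ in $C$. By (D1) applied to this DPP, it misses $C$ with probability at most $\exp(1-\rho|C|)$. Hence
\[
\sup_{W\ni0}\Pp^0(R_W>r)\le c\exp(-r^d/c)
\]
for a constant $c$. Split \eqref{e:tot} according to $j-1<R_W\le j$ and use the Cauchy--Schwarz inequality. This gives $\sup_W\E^0\Delta(W)^4<\infty$, and so (H2) holds.

When $Y\ne\emptyset$ and $R_W\le r$, we have $\Delta(W)=\int_0^rD_0\beta_k^{t,t}(\bX\cap W)\dd t$. For fixed $r$ this integral converges by Lemma~\ref{l:stab}. The exceptional probability is small when $r$ and $W$ are large. So $\Delta(W)$ is Cauchy in probability, which is (H1). Joint convergence follows by applying Theorem~\ref{t:clt} in the direct sum of the Hilbert spaces. \qed

\begin{lemma}\label{l:support}
Let $K$ be standard and let $Q$ be a cube. Then $\Pp(\bX\cap Q=\emptyset)>0$. Moreover, $\Pp(\bX\cap Q\in\mathcal A)>0$ for every set $\mathcal A$ of $j$-point configurations in $Q$ of positive Lebesgue measure.
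\end{lemma}

\begin{proof}
An eigenvalue one in (D1) would give a non-zero $f$ with compact support and $Kf=f$. For the Ginibre kernel, $f$ would be real analytic. In the spectral case, the entire function $\hat f$ would vanish on $\{\varphi<1\}$, which has positive measure. Both are impossible, so $\Pp(\bX\cap Q=\emptyset)=\prod_i(1-\lambda_i)>0$.

By (D1) and the Cauchy--Binet formula, the density of the event $\bX\cap Q=\{x_1,\ldots,x_j\}$ is at least $\prod_i(1-\lambda_i)\det[K(x_a,x_b)]$. This determinant is positive at distinct points. In the spectral case it is the Gram determinant of distinct exponentials in $L^2(\varphi)$, and a non-trivial exponential sum vanishes only on a null set. In the Ginibre case, point evaluations are linearly independent on the range of $K$, by polynomial interpolation.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:phpos}.} We verify (H3) and $\liminf\cD(H_n)/|W_n|>0$. By \eqref{e:Dlim}, the latter means that $\Pp^0(\Delta\ne0)>0$, so Theorem~\ref{t:pos} applies.

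\emph{The APFs.} Let $H$ be a non-trivial linear combination of the coordinates of $V_n$. By \eqref{e:apf0}--\eqref{e:iapf}, $H$ is additive over configurations more than $4s_q$ apart, and it vanishes on the empty set and on singletons. So (H3) holds with $\gamma=0$, $\mathcal A=\{\emptyset\}$ and $Q$ large, by Lemma~\ref{l:support}.

Let $k$ be the smallest dimension with a non-zero coefficient in $H$. Take $k+2$ points near the vertices of a regular $(k+1)$-simplex. They have no features of dimension above $k$, and exactly one of dimension $k$, whose lifetime $l>0$ and meanage $m$ are continuous in the points. On these configurations $H$ equals
\[
l\sum_ic_i1(m\le s_i)\quad\text{if }k=0,\qquad l\sum_ic_i(s_i-m)_+\quad\text{if }k\ge1.
\]
This is non-zero when the simplex is scaled so that $m$ is just below the largest $s_i$ with $c_i\ne0$.

Hence there is a least $j\ge1$ such that $H$ is not almost everywhere zero on $j$-point configurations. On a bounded set of such configurations of positive measure, all costs are non-zero. Enclose them in a cube with a margin greater than $4s_q$. By Lemma~\ref{l:support} and additivity, each translate of this cube in $W_n$ contributes at least a fixed positive amount to $\cD(H_n)$.

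\emph{The minimal spanning tree.} Let $H=\APF_0(\infty)$ and $Q=[-2,2)^d$. Let $\omega_0$ be a finite subset of the unit sphere that comes within $0.1$ of every point of the sphere, and fix $a_0\in\omega_0$. Let $\mathcal A$ consist of the configurations obtained by moving each point of $\omega_0$ by less than $r_0$, and let $B=B(a_0/2,r_0)$.

Suppose that $\omega\cap Q\in\mathcal A$ and $y\in B$. If $r_0<0.01$ is small enough, the displaced copy $a$ of $a_0$ is the unique point of $\omega$ nearest to $y$, and $|y-a|>0.48$. Since the sphere is connected, $\omega\cap Q$ is connected by steps shorter than $1/4$.

Every $w\in\omega\setminus\{a\}$ can be reached from $y$ by steps shorter than $|y-w|$. First step to $a$. If $w\in Q$, continue by short steps. Otherwise, continue to a point $w'$ within $0.11$ of where the segment $yw$ meets the sphere, and note that $|w'-w|\le|y-w|-0.49+0.11$. So the edge $yw$ lies in no minimal spanning tree of $\omega\cup\{y\}$. Thus $y$ is a leaf attached to $a$, and
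\[
H(\omega\cup\{y\})-H(\omega)=|y-a|/2 .
\]
With Lemma~\ref{l:support}, this is (H3). By the same lemma, a pattern from $\mathcal A$ with one extra point in $B$ has positive probability. The extra point has cost at least $0.24$, so $\liminf\cD(H_n)/|W_n|>0$. \qed

\section{Proof of Theorem~\ref{t:sub}}\label{a:sub}

By polarization we may assume that $H$ is real. Put
\[
Z_j=|C_j|^{-1/2}\{H(\bX\cap C_j)-\E H(\bX\cap C_j)\},
\]
so that $\widehat\Sigma_n=N^{-1}\sum_jZ_j^2-(N^{-1}\sum_jZ_j)^2$. For any Lipschitz function $f$, Theorem~\ref{t:poincare} and (H2) give
\[
\Var\Big\{\frac1N\sum_jf(Z_j)\Big\}\le\frac{\mathrm{Lip}(f)^2}{N}\,\rho\sup_{W\ni0}\E^0\Delta(W)^2\to0 .
\]
Taking $f(z)=z$ shows that $N^{-1}\sum_jZ_j\to0$ in probability. By Theorem~\ref{t:clt}, $Z_1$ converges in distribution to a normal variable with variance $\sigma^2$, and $\E Z_1^2\to\sigma^2$. Hence $Z_1^2$ is uniformly integrable along any sequence $n\to\infty$. Take $f(z)=\min(z^2,b^2)$, and then let $b\to\infty$. It follows that $N^{-1}\sum_jZ_j^2\to\sigma^2$ in probability. \qed

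\end{document}
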